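\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ve}{\varepsilon}

\begin{document}
\title{On the joint asymptotic distribution of Chatterjee's two correlation coefficients under arbitrary dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang (2022) proved that Chatterjee's correlation and its reverse are asymptotically independent and normal when the two variables are continuous and independent. We remove both assumptions. For every law with nonconstant margins, the pair is asymptotically normal with an explicit covariance matrix, which can be estimated from the data and degenerates only when one variable is a function of the other. This matrix converges under a rectifiability condition on the copula, but not in general. We construct a continuous law for which each coefficient has a normal limit, while the symmetrized coefficient has no nondegenerate limit under any centering and scaling.
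\end{abstract}

\section{Introduction}
Let $X$ and $Y$ be real random variables, neither of which is almost surely constant, and let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$. We study the joint fluctuations of Chatterjee's correlation computed in the two directions, with no further assumption on the law of $(X,Y)$.

Sort the sample by $X$, breaking ties uniformly at random. Let $R_i$ and $L_i$ count the $Y_j$ that are, respectively, at most and at least the $Y$-value in position $i$. Chatterjee (2021) defined
\[
\xi_n(X,Y)=1-\frac{n\sum_{i=1}^{n-1}|R_{i+1}-R_i|}{2\sum_{i=1}^nL_i(n-L_i)},
\]
which we set to $0$ if the denominator vanishes. He proved that it converges to the Dette--Siburg--Stoimenov measure $\xi(X,Y)$, which is $0$ exactly under independence and $1$ exactly when $Y$ is almost surely a measurable function of $X$ \cite{c21,dss}. When no direction is preferred, one uses
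\[
\xi_n^{sym}=\max\{\xi_n(X,Y),\xi_n(Y,X)\}.
\]

A single coefficient is now well understood. Its null limit is normal \cite{c21}, and Liu et al.\ (2026) obtained moderate deviations \cite{lsx}. Auddy et al.\ (2024) treated local alternatives \cite{auddy}. Asymptotic normality under fixed alternatives is due to Lin \& Han (2022) for continuous laws \cite{lh} and to Kroll (2024) for all laws \cite{kroll}. Chhaibi et al.\ (2026) and Dette \& Han (2026) give explicit limiting variances \cite{cgp,dh}.

These results do not determine the law of $\xi_n^{sym}$, which depends on both coefficients. For continuous and independent variables, Zhang (2022) showed that
\begin{equation}\label{zhang}
\sqrt n\,[\xi_n(X,Y),\xi_n(Y,X)]^T\xrightarrow{d}N(0,\tfrac25I_2),
\end{equation}
and deduced a skew normal limit for the maximum \cite{zhang}. Spearman's correlation was later added as a third component, again under independence \cite{zhang2}. To our knowledge, the joint law has not been found for dependent variables.

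In this paper we find it for every law. The covariance of the two coefficients is the sum of a classical term and a nonnegative term $\kappa_n$, produced by observations that are close in both coordinates. We compute $\kappa_n$ and bound it sharply, which shows that the pair is nondegenerate unless one variable is a function of the other. If the one-dimensional part of the copula lies on curves, $\kappa_n$ has an explicit limit. Otherwise it may oscillate. Thus the direct bivariate analogue of the theorems of Lin \& Han and Kroll is false, although a studentized version holds for every nondegenerate law.

Section 2 states the main results. Section 3 gives three examples, including the one with no limit law. Section 4 discusses the scope of the results, and the Appendix contains the proofs.

\section{Main results}
We first encode the tie-breaking. Let $(\eta,\eta')$ be independent of $(X,Y)$ with uniform margins on $[0,1]$, and put
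\[
U=(1-\eta)F_X(X-)+\eta F_X(X),\qquad V=(1-\eta')F_Y(Y-)+\eta'F_Y(Y).
\]
The law $\mu$ of $Z=(U,V)$ has uniform margins, and $X=F_X^{-1}(U)$, $Y=F_Y^{-1}(V)$ almost surely. For continuous variables, $\mu$ is the copula. With i.i.d.\ copies $Z_i=(U_i,V_i)$, we compute $\xi_{n,1}=\xi_n(X,Y)$ by sorting on $U$ and $\xi_{n,2}=\xi_n(Y,X)$ by sorting on $V$. The usual convention takes $\eta$ and $\eta'$ independent, but we do not require this. Write $\xi_1,\xi_2$ for the population values and
\[
T_n=\sqrt n\,[\xi_{n,1}-E\xi_{n,1},\ \xi_{n,2}-E\xi_{n,2}]^T .
\]

We define the quantities with index $1$; those with index $2$ are obtained by exchanging the coordinates. Let $F=F_Y$ and
\[
I(t)=\one\{Y\ge t\},\quad G(t)=E[I(t)\mid X],\quad g(t)=EI(t),\quad s(t)=E[G(t)(1-G(t))].
\]
Note that $G(t)=E[I(t)\mid U]$. Put $B=\int g(1-g)\,dF>0$, and give $L^2(F)$ the inner product $\langle f,f'\rangle=B^{-1}\int ff'\,dF$. The residual $\ve_1(Z)=I-G$ is a bounded element of this space, with $E\|\ve_1(Z)\|^2=1-\xi_1$. Define
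\begin{align*}
\beta(y)&=g(y)(1-g(y))+\int\one\{t\le y\}(1-2g(t))\,dF(t),\\
\psi_1(Z)&=-\|\ve_1(Z)\|^2-B^{-1}[s(Y)-(1-\xi_1)\beta(Y)],\\
\gamma_1&=B^{-2}\iint E\big[\Cov(I(t),I(t')\mid X)^2\big]\,dF(t)\,dF(t').
\end{align*}
For continuous $Y$, we have $B=1/6$ and $\beta(Y)=0$. Finally, for $i\ne j$, write $i\sim_1j$ if no $U_l$ lies strictly between $U_i$ and $U_j$. Summing over unordered pairs, set
\[
a_1(z,z')=\langle\ve_1(z),\ve_1(z')\rangle,\qquad Q_{n,1}=\sum_{i\sim_1j}a_1(Z_i,Z_j).
\]

Our first lemma splits each coefficient into two orthogonal parts (Appendix A.2). Linearizations of this kind go back to \cite{angus,lh}, and related variance formulas appear in \cite{cgp,dh}. We prove the form that we need, which allows ties.

\begin{Lem}
For $r=1,2$,
\[
\sqrt n(\xi_{n,r}-E\xi_{n,r})=\frac1{\sqrt n}\sum_{i=1}^n[\psi_r(Z_i)-E\psi_r(Z)]+\frac{Q_{n,r}}{\sqrt n}+o_{L^2}(1).
\]
Moreover, $E[Q_{n,r}\mid Z_i]=0$ for every $i$, and $EQ_{n,r}^2/n\to\gamma_r$.
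\end{Lem}

The main task is to find the covariance of $Q_{n,1}$ and $Q_{n,2}$. Let $w_k$ and $h_k$ be the width and height of the smallest axis-parallel rectangle containing $Z_1,\dots,Z_k$. With $\omega(z)=\|\ve_1(z)\|^2\|\ve_2(z)\|^2$, define
\begin{equation}\label{kn}
\kappa_n=\sum_{k=2}^\infty\frac{n^{k-1}}{k!}E\big[\omega(Z_1)e^{-n(w_k+h_k)}\big]\ge0 .
\end{equation}
Let $p_1(u,v)=P(V=v\mid U=u)$ and $p_2(u,v)=P(U=u\mid V=v)$ be the sizes of the conditional atoms. The next lemma is proved in Appendix A.3.

\begin{Lem}
We have $E[Q_{n,1}Q_{n,2}]/n-\kappa_n\to0$ and $\kappa_{n+1}-\kappa_n\to0$. Furthermore,
\begin{equation}\label{bound}
\limsup_{n\to\infty}\kappa_n\le\prod_{r=1}^2\Big(\int\|\ve_r\|^4\frac{p_r}{2-p_r}\,d\mu\Big)^{1/2}\le\frac12\sqrt{\gamma_1\gamma_2}.
\end{equation}
\end{Lem}

In particular, $\kappa_n\to0$ if either conditional law is almost surely atomless. Section 3 shows that the constant $1/2$ is optimal.

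When there are atoms, the geometry of $\mu$ matters. By length we mean one-dimensional Hausdorff measure, and a set is \emph{purely unrectifiable} if it meets every $C^1$ arc in length zero. Consider the condition
\begin{equation}\tag{R}
\mu(A)=0\ \text{ for every purely unrectifiable Borel set $A$ of finite length.}
\end{equation}
It holds, for example, when the singular part of $\mu$ is carried by countably many rectifiable curves. Let $\Gamma$ be a countable union of $C^1$ arcs with the largest possible $\mu$-measure. The following formula is proved in Appendix A.4.

\begin{Lem}
Under {\rm(R)},
\begin{equation}\label{kappa}
\kappa_n\to\kappa=\int_\Gamma\omega\,\frac{p_1p_2}{p_1+p_2-p_1p_2}\,d\mu .
\end{equation}
\end{Lem}

Lemmas 1 and 2 identify the covariance matrix of $T_n$, up to $o(1)$, as
\begin{equation}\label{Sigma}
\Sigma_n=\Cov\begin{bmatrix}\psi_1(Z)\\ \psi_2(Z)\end{bmatrix}+\begin{pmatrix}\gamma_1&\kappa_n\\ \kappa_n&\gamma_2\end{pmatrix}.
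\end{equation}
It can be estimated whether or not it converges. Split the sample, in the order of $U$, into consecutive groups with sizes between $\lfloor\sqrt n\rfloor$ and $2\lfloor\sqrt n\rfloor$. Let $I_j(t)=\one\{Y_j\ge t\}$, and let $\hat G_i$ be the average of the $I_j$ over the group containing $i$. Let $F_n$ be the empirical distribution of the $Y_j$, and put
\[
g_n=\frac1n\sum_jI_j,\qquad s_n=\frac1{2n}\sum_{i\sim_1j}(I_i-I_j)^2 .
\]
Substitute $\hat G_i,F_n,g_n,s_n,\xi_{n,1}$ for $G,F,g,s,\xi_1$ in the definitions above, and do the same in the other direction. This gives $\hat\psi_{r,i}$, $\hat a_{r,ij}$ and $\hat\omega_i$. Set $\hat\gamma_r=n^{-1}\sum_{i\sim_rj}\hat a_{r,ij}^2$.

Call a set of observations a \emph{block} if its $U$-ranks are consecutive and its $V$-ranks are consecutive. Its \emph{pattern} is the relative order of its $V$-values, read from left to right. Let $\mathcal B_n$ be the collection of blocks with pattern
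\begin{equation}\label{patterns}
12,\ 21,\ 132,\ 213,\ 231,\ 312,\ 2143,\ 2413,\ 3142\ \text{ or }\ 3412 .
\end{equation}
Set $\hat\kappa_n=n^{-1}\sum_{S\in\mathcal B_n}\hat\omega_{i(S)}$, where $i(S)$ is the leftmost member of $S$. Form $\hat\Sigma_n$ as in \eqref{Sigma} from $\hat\gamma_1,\hat\gamma_2,\hat\kappa_n$ and the sample covariance matrix of the $(\hat\psi_{1,i},\hat\psi_{2,i})$. Appendix A.5 proves its consistency.

\begin{Lem}
For every law, $\hat\Sigma_n-\Sigma_n\to0$ in probability.
\end{Lem}

We can now state the main theorem, whose proof is in Appendix A.6.

\begin{Thm}
Let $X$ and $Y$ be any nonconstant real random variables.
\begin{itemize}
\item[(i)] $\Cov(T_n)-\Sigma_n\to0$, and the L\'evy--Prokhorov distance between the law of $T_n$ and $N(0,\Sigma_n)$ tends to $0$.
\item[(ii)] $T_n$ converges in distribution if and only if $\kappa_n$ converges. Under {\rm(R)}, $T_n\xrightarrow{d}N(0,\Sigma)$, where $\Sigma$ is \eqref{Sigma} with $\kappa$ in place of $\kappa_n$.
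\item[(iii)] If one variable is almost surely a measurable function of the other, then $\Sigma_n$ is singular. In every other case,
\[
\liminf_{n\to\infty}\lambda_{\min}(\Sigma_n)\ge\tfrac12\min(\gamma_1,\gamma_2)>0
\qquad\text{and}\qquad
\hat\Sigma_n^{-1/2}T_n\xrightarrow{d}N(0,I_2).
\]
\end{itemize}
\end{Thm}

If $X,Y,\eta,\eta'$ are independent, then the $\psi_r(Z)$ are constant and $p_1=p_2=0$, so the limit is $N(0,\operatorname{diag}(\gamma_1,\gamma_2))$. If the variables are also continuous, then $E\xi_{n,r}=0$ and $\gamma_r=36\iint_{[0,1]^2}(t\wedge t'-tt')^2dt\,dt'=2/5$. This recovers \eqref{zhang}.

For the symmetrized coefficient, let $\sigma_r^2=\Var\psi_r(Z)+\gamma_r$, and let $\rho_n$ be the correlation determined by $\Sigma_n$.

\begin{Cor}
Suppose that neither variable is a function of the other, and let $(N_{n,1},N_{n,2})\sim N(0,\Sigma_n)$. Then
\[
\sup_t\Big|P(\xi_n^{sym}\le t)-P\Big(\max_{r=1,2}\{E\xi_{n,r}+n^{-1/2}N_{n,r}\}\le t\Big)\Big|\to0 .
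\]
If $(X,Y)$ and $(\eta,\eta')$ are exchangeable pairs, then $\sqrt n(\xi_n^{sym}-E\xi_{n,1})/\sigma_1$ is at Kolmogorov distance $o(1)$ from the skew normal law with location $0$, scale $1$ and shape $\sqrt{(1-\rho_n)/(1+\rho_n)}$.
\end{Cor}

\section{Examples}
In this section we evaluate the covariance exactly in three models.

In the first model, $X$ is uniform on $[0,1]$. With probability $\theta\in[0,1)$ we set $Y=X$, and otherwise $Y$ is an independent uniform variable. Put $b_u(t)=\one\{t\le u\}-(1-t)$ and
\[
K(u,v)=\langle b_u,b_v\rangle=2-6\max(u,v)+3u^2+3v^2 .
\]
Then $\ve_1=b_V-\theta b_U$ and $s(t)=(1-\theta^2)t(1-t)$. Up to an additive constant,
\[
\psi_1=\psi_2=2\theta K(U,V)-\theta^2[K(U,U)+K(V,V)].
\]
For an independent copy $U'$ of $U$, we have $EK(u,U')=0$, $EK(U,U')^2=2/5$, $EK(U,U)=1$ and $EK(U,U)^2=6/5$. The set $\Gamma$ is the diagonal, where $p_1=p_2=\theta$. Hence
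\[
\Var\psi_r=\tfrac25\theta^2(1-\theta)(4+12\theta-\theta^2),\quad
\gamma_r=\tfrac25(1-\theta)^2(1+2\theta+3\theta^2),\quad
\kappa=\frac{6\theta^2(1-\theta)^4}{5(2-\theta)} .
\]
The limiting correlation $(\Var\psi_1+\kappa)/(\Var\psi_1+\gamma_1)$ is $0$ at $\theta=0$, is $40/61$ at $\theta=1/2$, and tends to $1$ as $\theta\to1$. Thus every shape parameter in $(0,1]$ occurs in Corollary 1.

In the second model, $X$ is a fair bit and $Y$ is obtained by flipping $X$ with probability $\theta\in(0,1)$. Take $\eta=\eta'$. In law, this is the same as breaking all ties by order of appearance, as a stable sort does. The measure $\mu$ lives on four segments, with $p_1=p_2=1-\theta$ where $X=Y$, and $p_1=p_2=\theta$ where $X\ne Y$. Since $\|\ve_1\|^2=4(Y-E[Y\mid X])^2$, we obtain
\[
\gamma_r=16\theta^2(1-\theta)^2,\qquad
\frac{\kappa}{\sqrt{\gamma_1\gamma_2}}=\frac{\theta^2}{1+\theta}+\frac{(1-\theta)^2}{2-\theta}.
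\]
At $\theta=1/2$ the variables are independent, yet the common tie-breaking gives the two coefficients a limiting correlation of $1/3$. As $\theta\to0$ the ratio tends to $1/2$, so the constant in \eqref{bound} is optimal. It is also optimal among continuous laws: taking this $(U,V)$ as the data leaves $\mu$ unchanged and multiplies both $a_r$ by $3/4$.

In the third model, divide the binary digits of $x\in[0,1]$ into the runs of positions $j^2+1,\dots,(j+1)^2$, for $j\ge0$. Let $\tau(x)$ be obtained by reversing the order of the digits within each run with even $j$. Up to a null set, $\tau$ is a measure-preserving involution. With a uniform variable $W$ and fair bits $J,J'$, all independent, set
\begin{equation}\label{example}
X=\frac{J+W}2,\qquad Y=\frac{J'+\tau(W)}2 .
\end{equation}
This pair is exchangeable with uniform margins. Its law resembles a union of lines at some scales and is spread out at others. (Bevan \cite{bevan} studied a related freedom to prescribe permutation limits at different scales.) The following result is proved in Appendix A.7.

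\begin{Thm}
Under \eqref{example}, each coordinate of $T_n$ converges in distribution to $N(0,3/4)$. The subsequential limits of $T_n$ are exactly the centered normal laws with these variances and with correlation in $[0,1/4]$. There are no constants $c_n$ and $d_n>0$ for which $(\xi_n^{sym}-c_n)/d_n$ has a nondegenerate limit in distribution.
\end{Thm}

\section{Discussion and conclusions}
We have extended the joint normal approximation \eqref{zhang} to all laws with nonconstant margins. For laws with a density, the two coefficients are asymptotically correlated only through $\psi_1$ and $\psi_2$. For singular laws there can be a second source of correlation, which depends on the copula at scale $1/n$. Theorem 2 shows that this dependence on $n$ cannot be removed. It is also the reason why $\hat\kappa_n$ counts blocks in the full sample.

Our statements are centered at $E\xi_{n,r}$, as are the marginal theorems in \cite{lh,kroll}. Whenever both biases are $o(n^{-1/2})$, Theorem 1(iii) gives confidence ellipses for $(\xi_1,\xi_2)$ and a test of $\xi(X,Y)=\xi(Y,X)$. We do not claim that (R) is necessary for the convergence of $\kappa_n$. It would be interesting to describe the unrectifiable copulas for which the oscillations average out, and to find the joint law at the appropriate finer scale under perfect dependence.

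\section*{Appendix}
\subsection*{A.1. Preliminaries}
Constants $C$ may depend on the law and on a fixed integer $k\ge2$, but not on $n$. Every statement about the first coordinate has a counterpart for the second. We use the Efron--Stein inequality in the form $\Var H\le\sum_iE(H-H_i)^2$, where $H_i$ is computed with $Z_i$ deleted or resampled.

Write $E_{n,k}=(n^{k-1}/k!)E$. Since $w_k$ has density $k(k-1)x^{k-2}(1-x)$,
\begin{equation}\label{mass}
E_{n,k}[e^{-cnw_k}]\le c^{1-k}\qquad(c>0).
\end{equation}
For $n>k$ and $0\le x\le1$, we also have the elementary bound
\begin{equation}\label{elem}
|(1-x)^{n-k}-e^{-nx}|\le C(x+nx^2)e^{-nx}\le Cn^{-1}e^{-nx/2}.
\end{equation}

Call $\varphi$ \emph{admissible} if $\varphi(z_1,\dots,z_k)=\Phi(\chi(z_1),\dots,\chi(z_k))$, where $\chi$ is a Borel map into a Polish space and $\Phi$ is bounded and continuous. Let $\tilde Z_j=(U,\tilde V_j)$ be copies of $Z$ that are conditionally independent given $U$. Let $Z_{(1)},\dots,Z_{(k)}$ be $Z_1,\dots,Z_k$ sorted by their first coordinates. For admissible $\varphi$,
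\begin{equation}\label{loc}
E_{n,k}\big[\varphi(Z_{(1)},\dots,Z_{(k)})e^{-cnw_k}\big]\to c^{1-k}E\varphi(\tilde Z_1,\dots,\tilde Z_k).
\end{equation}
By symmetrizing $\varphi$, the same then holds without sorting.

To prove \eqref{loc}, let $\lambda_u$ be the law of $\chi(Z)$ given $U=u$. With $t_1=0$, the left side equals
\[
\int_{0<t_2<\dots<t_k<n}e^{-ct_k}\int_0^{1-t_k/n}\Big(\int\Phi\,d\bigotimes_{j=1}^k\lambda_{u+t_j/n}\Big)du\,dt_2\cdots dt_k .
\]
By Lusin's theorem, $u\mapsto\lambda_u$ is weakly continuous on a compact set $\mathcal K$ of measure at least $1-\delta$. Then $\int\Phi\,d\bigotimes_j\lambda_{u_j}$ is uniformly continuous on $\mathcal K^k$. For fixed $t$, all the points $u+t_j/n$ lie in $\mathcal K$ except for $u$ in a set of measure at most $k\delta+t_k/n$. Since $\delta$ is arbitrary, the integral over $u$ tends to $E\varphi(\tilde Z_1,\dots,\tilde Z_k)$. Dominated convergence gives \eqref{loc}.

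Since $P(1\sim_12\mid Z_1,Z_2)=(1-w_2)^{n-2}$, it follows from \eqref{mass}--\eqref{loc} that, for symmetric admissible $\varphi$,
\begin{equation}\label{nb}
\frac1nE\sum_{i\sim_1j}\varphi(Z_i,Z_j)\to E\varphi(\tilde Z_1,\tilde Z_2).
\end{equation}

\subsection*{A.2. Proof of Lemma 1}
Take $r=1$. The definition of the coefficient can be written as
\[
\xi_{n,1}=1-A_n/B_n,\qquad A_n=\int s_n\,dF_n,\qquad B_n=\int g_n(1-g_n)\,dF_n .
\]
Deleting an observation changes $2ns_n$ by a signed sum of at most three indicators of intervals. Hence $\Var s_n(t)=O(1/n)$. Also $Es_n(t)\to s(t)$ for each $t$, by \eqref{nb}. Since $s_n$ is uniformly within $C/n$ of a function that does not involve $Z_1$, dominated convergence gives
\begin{equation}\label{sn}
E[(s_n(Y_1)-s(Y_1))^2]\to0 .
\end{equation}
The same holds with an independent copy $Y_1'$ as the argument. In particular, $EA_n\to\int s\,dF=(1-\xi_1)B$.

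We now write
\[
A_n=\int s_n\,dF+\int s\,d(F_n-F)+\Delta_n,\qquad\Delta_n=\int(s_n-s)\,d(F_n-F).
\]
If primes indicate that $Z_1$ has been resampled, then
\[
\Delta_n-\Delta_n'=\int(s_n-s_n')\,d(F_n'-F)+\frac{(s_n-s)(Y_1)-(s_n-s)(Y_1')}{n}.
\]
The first term is at most $Cn^{-1}\sup|F_n'-F|$ in absolute value. Both terms are therefore $o_{L^2}(1/n)$, and Efron--Stein gives $\Var\Delta_n=o(1/n)$.

Next, let $G_i=I_i-\ve_1(Z_i)$. Then
\[
\|I_i-I_j\|^2=\|\ve_1(Z_i)-\ve_1(Z_j)\|^2+\delta_{ij},\qquad|\delta_{ij}|\le C\|G_i-G_j\| .
\]
By the triangle inequality, deleting observation $l$ changes $\sum_{i\sim_1j}\delta_{ij}$ by at most $C\sum_{j:\,j\sim_1l}\|G_l-G_j\|$. Since $G$ depends only on $U$, Efron--Stein and \eqref{nb} give
\[
\Var\sum_{i\sim_1j}\delta_{ij}\le CE\sum_{i\sim_1j}\|G_i-G_j\|^2=o(n).
\]
Now $B^{-1}\int s_n\,dF=(2n)^{-1}\sum_{i\sim_1j}\|I_i-I_j\|^2$, and all but two observations have two neighbors. Thus, for some constants $c_n$,
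\begin{equation}\label{An}
\frac{A_n}B=c_n+\frac1n\sum_i\Big[\|\ve_1(Z_i)\|^2+\frac{s(Y_i)}B\Big]-\frac{Q_{n,1}}n+o_{L^2}(n^{-1/2}).
\end{equation}

The denominator is the bounded V-statistic $B_n=n^{-3}\sum_{i,j,l}\one\{Y_j<Y_i\le Y_l\}$. Its mean tends to $B$, and its Hoeffding projection gives
\begin{equation}\label{Bn}
B_n-EB_n=\frac1n\sum_i[\beta(Y_i)-E\beta(Y)]+O_{L^2}(1/n).
\end{equation}
Resampling one observation changes $A_n$ and $B_n$ by $O(1/n)$. By the bounded differences inequality, their fourth central moments are $O(n^{-2})$ and $P(B_n<B/2)$ is exponentially small. Also $|\xi_{n,1}|\le1+n^3$. Taylor expansion therefore yields
\[
\xi_{n,1}-E\xi_{n,1}=-\frac{A_n-EA_n}B+\frac{1-\xi_1}B(B_n-EB_n)+o_{L^2}(n^{-1/2}).
\]

Given $U_1,\dots,U_n$, the observations are independent and each $\ve_1(Z_i)$ is centered. Hence $E[Q_{n,1}\mid Z_i]=0$, and the asserted expansion follows from \eqref{An} and \eqref{Bn}. For the same reason, distinct summands of $Q_{n,1}$ are conditionally orthogonal. So \eqref{nb} gives $EQ_{n,1}^2/n\to Ea_1(\tilde Z_1,\tilde Z_2)^2=\gamma_1$. \qed

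\subsection*{A.3. Proof of Lemma 2}
Let $\kappa_{n,k}$ be the term of index $k$ in \eqref{kn}. From $2e^{-n(w_k+h_k)}\le e^{-2nw_k}+e^{-2nh_k}$ and \eqref{mass},
\begin{equation}\label{dom}
E_{n,k}[e^{-n(w_k+h_k)}]\le2^{1-k}.
\end{equation}
We may therefore take limits in \eqref{kn} term by term. For fixed $k$,
\[
|\kappa_{n+1,k}-\kappa_{n,k}|\le C/n+CE_{n,k}[(w_k+h_k)e^{-n(w_k+h_k)}]=O(1/n),
\]
which proves $\kappa_{n+1}-\kappa_n\to0$.

\medskip\noindent\emph{Step 1: the Hoeffding decomposition.}
Let $H_{ij}$ be the open interval between $U_i$ and $U_j$, and $d_{ij}$ its length. Expanding
\[
\one\{i\sim_1j\}=\prod_{l\ne i,j}\big[(1-d_{ij})+(d_{ij}-\one\{U_l\in H_{ij}\})\big]
\]
gives $Q_{n,1}=\sum_Sf_{S,1}$, where $S$ runs over the subsets of $\{1,\dots,n\}$ with $|S|\ge2$ and
\[
f_{S,1}=\sum_{\{i,j\}\subset S}a_1(Z_i,Z_j)(1-d_{ij})^{n-|S|}\prod_{l\in S\setminus\{i,j\}}(d_{ij}-\one\{U_l\in H_{ij}\}).
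\]
Each summand integrates to zero in each variable $Z_l$ with $l\in S$. For $l\ne i,j$, this holds because $U_l$ is uniform. For $l\in\{i,j\}$, integrate first over $V_l$ given $U_l$. Thus components indexed by different sets are orthogonal, also across the two directions. Writing $f_{k,r}$ for $f_{\{1,\dots,k\},r}$, we get
\begin{equation}\label{hoeff}
E[Q_{n,r}Q_{n,r'}]=\sum_{k=2}^n\binom nkE[f_{k,r}f_{k,r'}],\qquad r,r'\in\{1,2\}.
\end{equation}

\medskip\noindent\emph{Step 2: the leading part of each component.}
Fix $k$ and expand the product in $f_{k,1}$. A term containing $m\le k-3$ of the indicators has second moment at most
\[
C\int_0^1x^{2(k-2-m)+m}(1-x)^{2(n-k)}dx=O(n^{-k}).
\]
The term containing all $k-2$ indicators vanishes unless $i$ and $j$ are the leftmost and rightmost of the $k$ points. With \eqref{mass} and \eqref{elem}, this gives
\begin{equation}\label{lead}
E_{n,k}\Big[\big(f_{k,1}-(-1)^ka_1(Z_{(1)},Z_{(k)})e^{-nw_k}\big)^2\Big]=O(1/n).
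\end{equation}
By \eqref{loc}, it follows that $n^{-1}\binom nkEf_{k,r}^2\to2^{1-k}\gamma_r$. These limits sum to $\gamma_r$, which is also the limit of $EQ_{n,r}^2/n$. Hence
\[
\frac1n\sum_{k>k_0}\binom nkEf_{k,r}^2\to2^{1-k_0}\gamma_r .
\]
By Cauchy--Schwarz, \eqref{hoeff} and \eqref{dom}, the covariance assertion reduces to showing, for each fixed $k$, that
\begin{equation}\label{fixedk}
n^{-1}\tbinom nkE[f_{k,1}f_{k,2}]=\kappa_{n,k}+o(1).
\end{equation}

\medskip\noindent\emph{Step 3: the cross term.}
Let $Z^{(1)}$ and $Z^{(k)}$ be the lowest and highest of the $k$ points. By \eqref{lead}, the left side of \eqref{fixedk} is
\[
E_{n,k}\big[a_1(Z_{(1)},Z_{(k)})a_2(Z^{(1)},Z^{(k)})e^{-n(w_k+h_k)}\big]+o(1).
\]
The product of the two kernels differs from $\omega(Z_1)$ by at most $CD$, where
\[
D=\max_{r}\max_{i,j\le k}\|\ve_r(Z_i)-\ve_r(Z_j)\| .
\]
For fixed $L>0$, the function $De^{-Lh_k}$ is admissible. Let tildes denote evaluation at $\tilde Z_1,\dots,\tilde Z_k$. Then \eqref{loc} gives
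\[
\limsup_nE_{n,k}[De^{-n(w_k+h_k)}]\le E[\tilde De^{-L\tilde h_k}].
\]
If $\tilde h_k=0$, all the $\tilde Z_j$ coincide and $\tilde D=0$. Letting $L\to\infty$, we obtain
\begin{equation}\label{D}
E_{n,k}[De^{-n(w_k+h_k)}]\to0,
\end{equation}
which proves \eqref{fixedk}.

\medskip\noindent\emph{Step 4: the upper bound.}
By Cauchy--Schwarz,
\[
\kappa_{n,k}^2\le E_{n,k}\big[\|\ve_1(Z_1)\|^4e^{2L(w_k-h_k)}e^{-2nw_k}\big]\,
E_{n,k}\big[\|\ve_2(Z_1)\|^4e^{2L(h_k-w_k)}e^{-2nh_k}\big].
\]
Apply \eqref{loc} to each factor and let $L\to\infty$. Since $P(\tilde h_k=0\mid\tilde Z_1)=p_1(\tilde Z_1)^{k-1}$,
\[
\limsup_n\kappa_{n,k}^2\le\prod_{r=1}^2\int\|\ve_r\|^4(p_r/2)^{k-1}d\mu .
\]
Taking square roots, summing over $k$ and using Cauchy--Schwarz again gives the first inequality in \eqref{bound}.

For the second, condition on $\tilde Z_1=z$, and put $p=p_1(z)$ and $\zeta=a_1(z,\tilde Z_2)$. The variable $\zeta$ is centered, and it equals $\|\ve_1(z)\|^2$ on the event $\{\tilde Z_2=z\}$, which has probability $p$. Therefore
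\[
p^2\|\ve_1(z)\|^4=\Cov(\zeta,\one\{\tilde Z_2=z\})^2\le p(1-p)E\zeta^2 .
\]
It follows, trivially so when $p=0$, that
\[
\frac p{2-p}\|\ve_1(z)\|^4\le\frac{1-p}{2-p}E\zeta^2\le\frac12E\zeta^2 .
\]
The right side integrates over $z$ to $\gamma_1/2$. The other direction is identical. \qed

\subsection*{A.4. Proof of Lemma 3}
Define the rescaled measures $\mu_{z,n}(A)=n\mu(z+A/n)$. Then
\[
\kappa_{n,k}=\int\omega(z)\Big[\frac1{k!}\int e^{-(w_k+h_k)(0,y_2,\dots,y_k)}\,d\mu_{z,n}^{\otimes(k-1)}(y)\Big]d\mu(z).
\]
The inner integrand is continuous and at most $\exp(-\max_j|y_j|_\infty)$. Uniform margins give $\mu_{z,n}([-R,R]^2)\le2R$. Hence the bracket is bounded, and the contribution of large $y$ is small, uniformly in $z$ and $n$. The bracket thus converges whenever $\mu_{z,n}$ converges vaguely.

If the vague limit is $0$, the bracket tends to $0$. Suppose instead that the limit is
\begin{equation}\label{line}
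\text{the image of Lebesgue measure on $\mathbb R$ under }\ t\mapsto\big(t/p_1(z),\ \pm t/p_2(z)\big),
\end{equation}
and put $c=1/p_1(z)+1/p_2(z)\ge2$. The set of $(t_2,\dots,t_k)$ for which $0,t_2,\dots,t_k$ has range at most $x$ has volume $kx^{k-1}$. So the bracket tends to $c^{1-k}$, and
\[
\sum_{k\ge2}c^{1-k}=\frac1{c-1}=\frac{p_1p_2}{p_1+p_2-p_1p_2}.
\]
By \eqref{dom}, it remains to show that the vague limit is $0$ at $\mu$-almost every $z\notin\Gamma$, and is \eqref{line} at $\mu$-almost every $z\in\Gamma$. This reduction applies equally along a subsequence of $n$.

We use two density theorems for a finite Borel measure on the plane \cite[Theorem 6.9 and Corollary 2.14]{mattila}. Here $\mathbb B(z,\delta)$ denotes a ball.
\begin{itemize}
\item[(a)] For $b>0$, the set $A_b=\{z:\limsup_{\delta\to0}\mu(\mathbb B(z,\delta))/(2\delta)\ge b\}$ has length at most $\mu(A_b)/b$.
\item[(b)] For a Borel set $\Lambda$ and $\mu$-almost every $z\in\Lambda$, we have $\mu(\mathbb B(z,\delta)\setminus\Lambda)=o(\mu(\mathbb B(z,\delta)))$ as $\delta\to0$.
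\end{itemize}

Each $A_b$ is a Borel set of finite length. Remove from it a countable union of $C^1$ arcs that covers as much of its length as possible. What remains is purely unrectifiable, and so is $\mu$-null by (R). By the maximality of $\Gamma$, the removed arcs have no mass outside $\Gamma$. Hence $\mu(A_b\setminus\Gamma)=0$ for all $b>0$. Thus $\mu(\mathbb B(z,\delta))=o(\delta)$ at $\mu$-almost every $z\notin\Gamma$, and there $\mu_{z,n}\to0$.

Now consider a $C^1$ arc. By Sard's theorem, the critical values of each of its coordinate functions form a Lebesgue null set. Since $\mu$ has uniform margins, $\Gamma$ is therefore covered, up to a $\mu$-null set, by countably many graphs $\Lambda$ of $C^1$ functions $\phi$ on open intervals, with $\phi'\ne0$. Disintegrating $\mu$ along each coordinate gives, for Borel subsets $A$ of such an interval,
\[
\mu\{(u,\phi(u)):u\in A\}=\int_Ap_1(u,\phi(u))\,du=\int_Ap_2(u,\phi(u))|\phi'(u)|\,du .
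\]
Consequently, at $\mu$-almost every $z=(u,\phi(u))\in\Lambda$, we have $p_1(z)=p_2(z)|\phi'(u)|>0$, and $u$ is a Lebesgue point of $p_1(\cdot,\phi(\cdot))$. By (b), we may also assume that $\mu(\mathbb B(z,\delta)\setminus\Lambda)=o(\delta)$. At such a point, for every continuous $f$ with compact support,
\[
\int f\,d\mu_{z,n}\to p_1(z)\int f(x,\phi'(u)x)\,dx .
\]
The substitution $t=p_1(z)x$ gives \eqref{line}. \qed

\subsection*{A.5. Proof of Lemma 4}
We first show that $n^{-1}\sum_iE\|\hat G_i-G_i\|^2\to0$. Let $\Pi$ denote averaging within groups, which is an orthogonal projection on $L^2(F)^n$. The vector $(\hat G_i-G_i)_i$ is the sum of $\Pi(\ve_1(Z_i))_i$ and $(\Pi-\mathrm{Id})(G_i)_i$. By conditional independence, each entry of the first vector has mean square $O(n^{-1/2})$. If $G$ is a continuous function of $U$, the entries of the second tend to zero uniformly, because the largest $U$-range of a group tends to zero almost surely. The general case follows because continuous functions are dense in $L^2([0,1];L^2(F))$ and $\Pi-\mathrm{Id}$ is a contraction.

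The products $(I_i-\hat G_i)(I_j-\hat G_j)$ have uniformly bounded variation. Replacing $F_n$ by $F$ in their integrals thus costs at most $C\sup|F_n-F|$. For the same reason, $B_n\to B$ and the empirical version of $\beta$ converges uniformly. With probability tending to one, all the estimated quantities are bounded by a constant. Each observation also belongs to a bounded number of neighboring pairs and of blocks in $\mathcal B_n$. Using \eqref{sn} and $\xi_{n,r}\to\xi_r$, we may therefore replace $\hat\psi_{r,i},\hat a_{r,ij},\hat\omega_i$ by $\psi_r(Z_i),a_r(Z_i,Z_j),\omega(Z_i)$ at a cost of $o_P(1)$.

After this replacement, the sample covariance converges by the law of large numbers. The statistics $\hat\gamma_r$ and $\hat\kappa_n$ change by $O(1/n)$ when one observation is resampled. For $\hat\kappa_n$, this is because inserting or deleting a point affects only blocks that contain it or straddle it in one of the two orders. Their variances are thus $O(1/n)$. The mean of $\hat\gamma_r$ tends to $\gamma_r$ by \eqref{nb}.

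It remains to compute the mean of $\hat\kappa_n$. Let $\mathcal P_m$ be the event that each of $Z_1,\dots,Z_m$ is leftmost, rightmost, lowest or highest among them. For $m\ge2$, this says exactly that their pattern is in \eqref{patterns}. Let $q_m$ be the $\mu$-measure of their bounding rectangle. The union of the vertical and horizontal strips through this rectangle has measure $\ell_m=w_m+h_m-q_m\in[w_m,1]$. The $m$ points form a block precisely when all other observations avoid this union. By \eqref{mass} and \eqref{elem}, the mean is
\[
\frac1n\sum_{m=2}^4\binom nmE\big[\one_{\mathcal P_m}\omega(Z_{(1)})(1-\ell_m)^{n-m}\big]
=\sum_{m=2}^4E_{n,m}\big[\one_{\mathcal P_m}\omega(Z_{(1)})e^{-n\ell_m}\big]+O(1/n).
\]
Expand $e^{nq_m}=\sum_{j\ge0}n^jq_m^j/j!$. Almost surely, a set of $k\ge2$ observations splits uniquely into $m$ extreme points and $j=k-m$ points inside their bounding rectangle. The last sum therefore equals
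\[
\sum_{k\ge2}E_{n,k}\big[\omega(Z_{(1)})e^{-n(w_k+h_k)}\big].
\]
Since $|\omega(Z_{(1)})-\omega(Z_1)|\le CD$, this is $\kappa_n+o(1)$ by \eqref{dom} and \eqref{D}. \qed

\subsection*{A.6. Proofs of Theorem 1 and Corollary 1}
We use Chatterjee's method of interaction graphs \cite[Theorem 2.5]{c08}, in the formulation of \cite[Theorem 4.1]{cd}. Zhang \cite{zhang} used this method under independence. The graph below is the one that Chatterjee \& Diaconis \cite{cd} used for descents and inverse descents.

Let $\mathcal G(x)$ be a graph on $\{1,\dots,n\}$, defined for each configuration $x$ of $n$ points in a way that commutes with relabeling. Given another configuration $x'$, let $x^i,x^j,x^{ij}$ be $x$ with the indicated entries taken from $x'$. Suppose that
\begin{equation}\label{inter}
f(x)-f(x^i)-f(x^j)+f(x^{ij})=0
\end{equation}
whenever $\{i,j\}$ is an edge in none of the four corresponding graphs. Let $\mathcal G'$ be a graph rule on $n+4$ points that commutes with relabeling and contains the graph $\mathcal G$ of the first $n$ points. Suppose that, for i.i.d.\ points, the degrees of $\mathcal G'$ are almost surely less than $d$, and that resampling one point changes $f$ by at most $M$ almost surely. If $\sigma^2=\Var f>0$, the theorem bounds the Wasserstein distance between $(f-Ef)/\sigma$ and $N(0,1)$ by
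\begin{equation}\label{wass}
C_0\sqrt n\,M^2d/\sigma^2+nM^3/(2\sigma^3),
\end{equation}
where $C_0$ is universal.

Fix $c\in\mathbb R^2$ and take
\[
f=n^{-1/2}\sum_{r=1}^2c_r\Big[\sum_i\psi_r(Z_i)+Q_{n,r}\Big].
\]
Join $i$ and $j$ in $\mathcal G$ if $i\sim_1j$ or $i\sim_2j$. Join them in $\mathcal G'$ if at most four points lie strictly between them in one of the coordinates. We can take $d=21$ and $M=C/\sqrt n$.

To check \eqref{inter}, let $y$ be the configuration without entries $i$ and $j$, and let $Q(y)$ be the sum of $a_1$ over its pairs that are adjacent in the first coordinate. If a point of $y$ lies strictly between $z$ and $z'$ in that coordinate, the effects of inserting $z$ and $z'$ add:
\[
Q(y,z,z')=Q(y,z)+Q(y,z')-Q(y).
\]
When $\{i,j\}$ is absent from all four graphs, this identity applies to all four configurations, and the terms in \eqref{inter} cancel. The same argument handles $Q_{n,2}$, and the sums of $\psi_r$ cancel trivially.

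Lemmas 1 and 2 give $\Cov(T_n)-\Sigma_n\to0$ and $\Var f-c^T\Sigma_nc\to0$. Take any subsequence along which the bounded sequence $\Sigma_n$ converges, say to $\Sigma^*$. If $c^T\Sigma^*c>0$, then \eqref{wass} tends to $0$. Otherwise $f-Ef\to0$ in $L^2$. Lemma 1 and the Cram\'er--Wold device now give $T_n\xrightarrow{d}N(0,\Sigma^*)$ along this subsequence.

Observe that $\gamma_1$ is the expected squared Hilbert--Schmidt norm of the conditional covariance operator of $\ve_1$. It vanishes if and only if $\ve_1=0$ almost surely, that is, if and only if $\xi_1=1$. In that case $\psi_1=0$ and $\kappa_n=0$, so $\Sigma_n$ is singular and positive semidefinite. The same applies to $\gamma_2$. If $\gamma_1\gamma_2>0$, then \eqref{bound} gives, uniformly over unit vectors $c$,
\[
c^T\Sigma_nc\ge c_1^2\gamma_1+c_2^2\gamma_2-|c_1c_2|\sqrt{\gamma_1\gamma_2}-o(1)\ge\tfrac12(c_1^2\gamma_1+c_2^2\gamma_2)-o(1).
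\]
Thus $N(0,\Sigma_n)$ is defined for all large $n$, and the subsequence argument proves (i) and, with Lemma 3, (ii). The last display, Lemma 4 and Slutsky's theorem along the same subsequences prove (iii).

In Corollary 1 every $\Sigma^*$ is nonsingular. By P\'olya's theorem, the difference between the distribution functions of $T_n$ and $N(0,\Sigma_n)$ tends to zero uniformly, which gives the first assertion. Under exchangeability the two means agree, and so do the two variances. The maximum of two standard normal variables with correlation $\rho$ is their average plus half their absolute difference. It therefore has the law of
\begin{equation}\label{skew}
\sqrt{(1+\rho)/2}\,N+\sqrt{(1-\rho)/2}\,|N'|,
\end{equation}
with $N,N'$ independent standard normal variables. This is the stated skew normal law. \qed

\subsection*{A.7. Proof of Theorem 2}
Here $(U,V)=(X,Y)$, $p_1=p_2=1/2$ almost surely, and
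\[
\ve_1(Z)(t)=(J'-\tfrac12)\,\one\{\tau(W)/2<t\le(1+\tau(W))/2\}.
\]
Hence $\|\ve_r\|^2=3/4$ and $\gamma_r=\omega=9/16$. Also $s(t)=\min(t,1-t)/2$, so
\[
\psi_1=-\tfrac34-3\min(Y,1-Y),\qquad\Var\psi_1=\tfrac3{16}.
\]
We have $E[\min(Y,1-Y)\mid X]=1/4$, and $\psi_2$ is a function of $X$. So $\psi_1$ and $\psi_2$ are uncorrelated, and
\[
\Sigma_n=\begin{pmatrix}3/4&\kappa_n\\ \kappa_n&3/4\end{pmatrix}.
\]
The first inequality in \eqref{bound} gives $\limsup\kappa_n\le3/16$. We now apply the reduction in Appendix A.4 along $n_j=2^{j^2+j}$.

Let $j$ be even. Prescribing the first $j^2+j$ digits of both $W$ and $\tau(W)$ fixes $j^2+2j$ distinct digits of $W$. The law of $(W,\tau(W))$ therefore gives mass at most $2^{-j}/n_j$ to each dyadic square of side $1/n_j$. Thus $\mu_{z,n_j}\to0$ vaguely for every $z$, and $\kappa_{n_j}\to0$ along even $j$.

Let $j$ be odd. If $x$ and $x'$ share their first $j^2$ digits, then
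\[
|\tau(x')-\tau(x)-(x'-x)|\le2\cdot2^{-(j+1)^2}=2^{-j}/n_j .
\]
The probability that $W$ is within $j/n_j$ of a multiple of $2^{-j^2}$ is at most $2j2^{-j}$. By Borel--Cantelli, this happens almost surely for only finitely many $j$. Consequently, for $\mu$-almost every $z=(u,v)$, the conditional law of $V$ given $U=u+t/n_j$ has an atom of size $1/2$ at $v+t/n_j+o(1/n_j)$, uniformly for $t$ in bounded sets. Its other atom is at distance $1/2$ from this one. So $\mu_{z,n_j}$ converges to \eqref{line} with $p_1=p_2=1/2$, and $\kappa_{n_j}\to\frac9{16}\cdot\frac13=\frac3{16}$ along odd $j$.

Since $\kappa_{n+1}-\kappa_n\to0$, the limit points of $\kappa_n$ are exactly the points of $[0,3/16]$. Theorem 1(i) now gives the first two assertions.

By Corollary 1, the sequence $\sqrt{4n/3}\,(\xi_n^{sym}-E\xi_{n,1})$ has the subsequential limits \eqref{skew} with $\rho=0$ and with $\rho=1/4$. Up to scale, \eqref{skew} is $\sqrt{(1+\rho)/(1-\rho)}\,N+|N'|$. The third central moment of this variable is positive and free of $\rho$, while its variance increases strictly with $\rho$. The two limits therefore have different skewness, and neither is an increasing affine image of the other. By the convergence of types theorem, no sequence $(\xi_n^{sym}-c_n)/d_n$ with $d_n>0$ has a nondegenerate limit. \qed

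\begin{thebibliography}{99}
\bibitem{angus} Angus, J.E. (1995). A coupling proof of the asymptotic normality of the permutation oscillation. \emph{Probability in the Engineering and Informational Sciences} 9, 615--621.
\bibitem{auddy} Auddy, A., Deb, N. \& Nandy, S. (2024). Exact detection thresholds and minimax optimality of Chatterjee's correlation coefficient. \emph{Bernoulli} 30, 1640--1668.
\bibitem{bevan} Bevan, D. (2020). Independence of permutation limits at infinitely many scales. arXiv:2005.11568.
\bibitem{c08} Chatterjee, S. (2008). A new method of normal approximation. \emph{Annals of Probability} 36, 1584--1610.
\bibitem{c21} Chatterjee, S. (2021). A new coefficient of correlation. \emph{Journal of the American Statistical Association} 116, 2009--2022.
\bibitem{cd} Chatterjee, S. \& Diaconis, P. (2017). A central limit theorem for a new statistic on permutations. \emph{Indian Journal of Pure and Applied Mathematics} 48, 561--573. arXiv:1608.01666.
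\bibitem{cgp} Chhaibi, R., Gamboa, F. \& Pellegrini, C. (2026). A martingale approach to fluctuations of rank estimators in sensitivity analysis. arXiv:2603.22611.
\bibitem{dh} Dette, H. \& Han, F. (2026). Efficient estimation of measures of functional dependence. arXiv:2610.25421.
\bibitem{dss} Dette, H., Siburg, K.F. \& Stoimenov, P.A. (2013). A copula-based non-parametric measure of regression dependence. \emph{Scandinavian Journal of Statistics} 40, 21--41.
\bibitem{kroll} Kroll, M. (2024, revised 2026). Extension of process convergence with application to Chatterjee's rank correlation. arXiv:2408.11547.
\bibitem{lh} Lin, Z. \& Han, F. (2022). Limit theorems of Chatterjee's rank correlation. arXiv:2204.08031.
\bibitem{lsx} Liu, S., Shao, Q. \& Xu, J. (2026). Cram\'er-type moderate deviation for double index permutation statistics. arXiv:2603.25459.
\bibitem{mattila} Mattila, P. (1995). \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press.
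\bibitem{zhang} Zhang, Q. (2022). On the asymptotic distribution of the symmetrized Chatterjee's correlation coefficient. arXiv:2205.01769.
\bibitem{zhang2} Zhang, Q. (2024). On the extensions of the Chatterjee--Spearman test. arXiv:2406.16859.
\end{thebibliography}
\end{document}
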